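# The Logarithmic Cost of a Common Explicit Rate in ABR Flow Control with Two Unequal Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two available bit rate (ABR) sources share an exponential server with Markov modulated Poisson cross traffic. Both receive the same explicit rate, chosen from a bounded interval. One applies it after a fixed delay, and the other $D$ sampling periods later. Suppose that the target queue length is at distance at least $D$ from both ends of the buffer, and that the buffer size is polynomial in $D$. We prove that, as $D\to\infty$, the least attainable mean distance of the queue from its target is

$$(1+o(1))\,\frac{\Gamma(1/4)^2}{4\sqrt2\,\pi^2}\,\frac{\sigma^2}{r}\,\log D .$$

Here $\sigma^2$ is the variance rate of the net input, and $r>0$ is the distance from the fair share to the nearer end of the rate interval. The lower bound holds for all causal policies, including multilevel policies with any number of levels. It is matched by a randomized policy with memory that observes only the sampled queue length.

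**Key Words** Rate based ABR flow control, unequal delays, fairness, performance limits, optimal matching.

## 1 Introduction

In explicit rate flow control, a bottleneck node tells its sources how fast to send. The simplest way to treat the sources fairly is to give all of them the same number. Bhatnagar, Fu and Marcus [7] study a queueing model in which this number is a multilevel function of the queue length, with levels tuned by two timescale SPSA. In one experiment ([7, Table 7]), the rate goes to two sources, one with a short delay and one with a long delay. The sources receive almost equal bandwidth, and performance lies between that of a single near source and that of a single far source. The authors interpret this as an averaging effect. We ask how far any policy could improve on it as the long delay grows.

Controllers for several delays have been designed in fluid and linearized models [2], [6], [13]. The structure of optimal admission control under a single delay is studied in [10]. These works do not address the growth of the optimal cost in our setting. Nor does the classical theory of performance limits [11], which charges for unstable zeros of the plant when control effort is free. The zeros created by our two sources are those of $1+z^{-D}$. They lie on the unit circle, and the obstruction comes from their interaction with the rate limits.

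We show that, for a target far from the ends of a polynomially large buffer, the optimal cost grows like $\log D$, and we find the constant. A near source alone can keep the cost bounded, while a far source alone incurs a cost of order at least $\sqrt D$. The optimum for the pair is thus far below an average of the two. Nevertheless, no choice of levels or tuning algorithm keeps it bounded.

The proof cuts time into rows of length $D$. The queue equation then becomes a planar divergence equation with white noise on its right side, as in random matching. Ajtai, Komlós and Tusnády [1] discovered the logarithm in that problem. Shor [12], in work on on-line bin packing, obtained the correct order when one coordinate is controlled uniformly and the other in mean, which is our situation. The exact constant for quadratic matching cost is due to Ambrosio, Stra and Trevisan [3].

The closest work in method is that of Armegioiu, Goldman, Grotto and Trevisan [4]. They obtain exact asymptotics for non-quadratic matching costs through a martingale control problem and a Monge–Ampère flow. We also use a martingale across scales and such a flow, with verification by a special function in the manner of Burkholder [8]. In [3] and [4], however, the entire sample is known before anything is moved. Our controller must be causal, must obey a hard constraint, and affects the noise that it faces. The new ingredients are a sharp estimate for causal flows at a single scale, a feedback law attaining it, and an explicit solution of the flow for the constrained problem.

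Section 2 gives the model and the main theorem, and Section 3 constructs the policy. Section 4 lists what remains open. Proofs are in the Appendix.

## 2 The Optimization Problem

Take the sampling period as the unit of time, and call $[n,n+1)$ slot $n$. The node has a buffer of size $B$ and exponential service at rate $\mu$. Let $q_n$ be the queue length at time $n$. Uncontrolled packets arrive with intensity $\lambda_{u,X(t)}$, where $X$ is a finite irreducible continuous time Markov chain with generator $\mathcal Q$. Their stationary mean rate is $\bar\lambda_u$.

At time $n$ the node announces a rate $\lambda_c(n)\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. The two sources have integer round trip delays $d\ge0$ and $d+D$. Thus the controlled Poisson arrivals in slot $n$ have total intensity

$$\lambda_c(n-d)+\lambda_c(n-d-D).$$

Let $\mathcal F_n$ contain the history up to time $n$ of the arrivals, the potential services, the chain $X$ and any independent randomization. A policy is *admissible* if $\lambda_c(n)$ is $\mathcal F_n$-measurable. All the multilevel policies of [7] are admissible. As in the experiments of [7], the cost is the mean distance from a target $N_0$:

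$$J=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n E|q_i-N_0|. \tag{2.1}$$

Define the fair share, the rate margin and the variance rate by

$$\bar\lambda=\frac{\mu-\bar\lambda_u}{2},\qquad r=\min(\bar\lambda-\lambda_{\min},\ \lambda_{\max}-\bar\lambda),$$

$$\sigma^2=2\mu+\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^t\lambda_{u,X(s)}\,ds .$$

**Condition (A)** All parameters other than $D,N_0,B$ are fixed, and $r>0$.

**Assumption (B)** $D\le N_0\le B-D$, and $B\le D^\nu$ for a fixed $\nu>1$.

To see where the logarithm comes from, put $u_n=\lambda_c(n-d)-\bar\lambda$. A correction made through the near source is repeated by the far source $D$ slots later. Cancelling this echo produces another echo of the opposite sign, and so on.

More precisely, let $f$ solve $\mathcal Qf=\bar\lambda_u-\lambda_{u,\cdot}$ and put $Y_n=q_n-N_0+f(X(n))$. By Lemma A.1,

$$Y_{n+1}-Y_n=u_n+u_{n-D}+\xi_n+e_n, \tag{2.2}$$

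where $\xi_n$ is a martingale difference and $e_n$ accounts for the ends of the buffer. Write $n=kD+\theta$ with $0\le\theta<D$, and call $k$ the *generation*. Set

$$v(k,\theta)=(-1)^{k+1}u_n,\qquad (y,\xi,e)(k,\theta)=(-1)^k(Y_n,\xi_n,e_n).$$

For $\theta\le D-2$, equation (2.2) becomes

$$v(k,\theta)-v(k-1,\theta)+y(k,\theta+1)-y(k,\theta)=\xi(k,\theta)+e(k,\theta). \tag{2.3}$$

The field $(v,y)$ must therefore absorb noise on every scale between $1$ and $D$. Its first component is limited by the rate interval, and its second is charged in (2.1).

**Theorem 2.1** *Let (A) and (B) hold, and put*

$$c_*=\frac{\Gamma(1/4)^2}{4\sqrt2\,\pi^2}=0.2354\ldots$$

*Given $\eta>0$, the following hold for all sufficiently large $D$, uniformly in $N_0$, $B$ and the initial state.*

*(i) Every admissible policy has $J\ge(c_*-\eta)\,\sigma^2r^{-1}\log D$.*

*(ii) There is an admissible randomized policy, observing only the sampled queue lengths, with $J\le(c_*+\eta)\,\sigma^2r^{-1}\log D$.*

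**Remark** Part (i) does not use the upper bound on $B$. The divergence of the cost is caused by the common rate. With separate rates, one can hold the far source at $\bar\lambda$ and send $\bar\lambda-r\operatorname{sgn}(q_n-N_0)$ to the near source. The usual drift estimate for $Y_n^2$ then bounds the cost independently of $D$.

## 3 The Multiscale Policy

Write $\Lambda=\log D$. Fix $\epsilon\in(0,1)$ and a power of two $M$, which will be large depending on $\epsilon$. The policy alternates between a recentering phase and a *run* of $\lceil D^{2\nu}\rceil$ generations.

**Recentering.** Announce $\bar\lambda$ for $D+d$ slots. Then perform $\lceil B/(rD)\rceil+1$ rounds. In each round, read the queue length $q$ and clip $(N_0-q)/(2D)$ to $[-r,r]$. Announce $\bar\lambda$ plus this number for $D$ slots, and then $\bar\lambda$ for $D+d$ slots.

**Cells.** Choose a power of two $N$ such that $\ell=D/N\in[\Lambda^{3/2},2\Lambda^{3/2})$. Cell $i$ consists of the slots $\lfloor i\ell\rfloor\le n<\lfloor(i+1)\ell\rfloor$. Shift time so that recentering ends at the start of cell $-2$, and keep $u_n=0$ until time $0$. Within generation $k$, identify cell $kN+i$ with $[i/N,(i+1)/N)\subset[0,1)$.

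Let $\mathcal O_n$ be generated by the sampled queue lengths and the controller's randomization. During a run, the controller computes conditional laws as if both ends of the buffer were removed. Put

$$\hat Y_n=q_n-N_0+E[f(X(n))\mid\mathcal O_n],\qquad \hat\xi_n=\hat Y_{n+1}-\hat Y_n-u_n-u_{n-D}.$$

Let $\Xi_i$ be the sum of $\hat\xi_n$ over cell $i$. Let $w_k$ be the step function equal to $(-1)^k\Xi_{kN+i-2}/\ell$ on $[i/N,(i+1)/N)$.

**Rates.** Before generation $k$, the controller chooses a *plan* $y_k$ from the data of earlier generations, as described below. The plan is continuous on $[0,1]$ and linear on each cell, with $y_0=0$ and $y_{k+1}(0)=-y_k(1)$. Define

$$v_0=0,\qquad v_{k+1}=v_k-y_k'/D+w_k. \tag{3.1}$$

On cell $kN+i$, take $u_n$ constant, with sum $(-1)^{k+1}\ell\,v_{k+1}(i/N)$. For large $D$, the lag of two cells makes this value available $d$ slots in advance. By (3.1),

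$$\sum_{n\in\text{cell }kN+i}(u_n+u_{n-D})=(-1)^k\Big[y_k\big(\tfrac{i+1}N\big)-y_k\big(\tfrac iN\big)\Big]-\Xi_{kN+i-2}. \tag{3.2}$$

Let $Y^\circ$ be the value of $\hat Y$ at the end of recentering. We also add $-Y^\circ/(2D)$ to $u_n$ throughout generation $0$. This correction, omitted from (3.2), removes the offset $Y^\circ$ by the end of generation $1$.

The run is *aborted* at the first cell for which $|Y^\circ|>D^{3/4}$, or $\sup|y_k|>\Lambda^{10}$, or the prescribed $|u_n|$ exceeds $r$. For the rest of that run the controller uses $u_n=-u_{n-D}$, but continues to update its internal variables.

**Splitting the noise.** Let $m$ be the largest integer with $L=D/M^m\ge\exp(\Lambda^{1/10})$. Divide $[0,1)$ into $M^m$ equal *segments*. On a segment, $w_k$ has average $(-1)^k\Xi/L$, where $\Xi$ is a sum of $L+O(1)$ consecutive $\hat\xi_n$. Let $F_\Xi$ be the distribution function of $\Xi$, conditional on the observations at the start of those slots. Using a fresh uniform variable $U$ and the standard normal distribution function $\Phi$, set

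$$g=\Phi^{-1}\big((1-U)F_\Xi(\Xi-)+UF_\Xi(\Xi)\big).$$

The successive variables $g$ are independent standard normals. On the segment, put $w_k^G=(-1)^k\sigma L^{-1/2}g$ and $w_k^R=w_k-w_k^G$. The plan is a sum of contributions from two layers, whose states all start at zero.

**The linear layer.** For each dyadic interval $I\subset[0,1)$ of length at least $2/N$, let $h_I$ be its Haar function with values $\pm1$. Set

$$\alpha_I(k+1)=\Big(1-\frac1{N|I|}\Big)\alpha_I(k)+\frac1{|I|}\int h_Iw_k^R .$$

This contributes $\alpha_I(k)h_I$ to $v_k$, and $\ell|I|^{-1}\alpha_I(k)\int_0^\theta h_I$ to $y_k(\theta)$.

For the constant mode, set

$$\alpha(k+1)=(1-1/N)\alpha(k)+\int_0^1 w_k,\qquad \beta_k=\ell\alpha(k)/2,\qquad\beta_{-1}=0.$$

This contributes $\alpha(k)+\beta_{k-1}/D$ to $v_k$, and $\theta\beta_k-(1-\theta)\beta_{k-1}$ to $y_k(\theta)$.

**The Gaussian layer.** Let $\mathcal H\subset L^2[0,1]$ be the space of mean zero step functions on $M$ equal intervals. Write $\mathcal Ix(\theta)=\int_0^\theta x$, and let $\mathcal I_0x$ be the orthogonal projection of $\mathcal Ix$ onto $\mathcal H$. Integration by parts shows that $\mathcal I_0$ is antisymmetric. Define on $\mathcal H$

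$$G=(\mathcal I^T\mathcal I)^{1/2},\qquad S=G^{-1/2}\mathcal I_0^TG^{-1/2},$$

and put

$$\tau=\operatorname{tr}G,\qquad\delta=\sigma^2\tau/2,\qquad t_j=\epsilon\Lambda+(m-j)\delta .$$

For $\varrho>0$, let $A_\varrho$ be the positive even solution of $A''=A^3$ that blows up at $\pm\varrho$. Let $A$ equal $A_{(1-\epsilon)r}$ on the interval where the latter is at most $\Lambda$, and continue it along its tangents. Put $a=\min(A,\Lambda)$.

For $1\le j\le m$, divide $[0,1)$ into *blocks of level $j$*, each of length $M^{1-j}$, and write $D_j=DM^{1-j}$. Each block $I$ has a state $x_I(k)\in\mathcal H$ and a control $b_I(k)\in\mathcal H$. Identifying $I$ affinely with $[0,1)$, it contributes $x_I(k)$ to $v_k$ and $\mathcal Ib_I(k)$ to $y_k$. Let $v^j,y^j$ be the sums of these contributions over levels $1,\dots,j$.

On a block $I$ of level $j$, the function $v^{j-1}$ has a constant value $v$. Let $y$ be the value of $y^{j-1}$ at the left endpoint of $I$. Define

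$$\omega=t_ja(v)^2,\qquad z=\frac{y}{t_jA(v)},\qquad s^\circ=\frac{zA'(v)}{a(v)^2},$$

and let $s$ be $s^\circ$ clipped to $[-M,M]$. Put $\kappa=1$ if $|G^{-1/2}x_I(k)|^2\le\Lambda^{1/5}/\omega$, and $\kappa=\Lambda^3$ otherwise. The feedback law is

$$b_I(k)=\omega(\kappa+sS)G^{-1}x_I(k),\qquad x_I(k+1)=x_I(k)-\frac{b_I(k)}{D_j}+\zeta_I(k). \tag{3.3}$$

Here $\zeta_I(k)$ is the projection onto $\mathcal H$ of $w_k^G$ restricted to $I$. By orthogonality, the $\zeta_I(k)$ are independent Gaussian vectors, with covariance $\sigma^2/D_j$ times the identity.

The noise components used by the two layers sum to $w_k$. Hence their contributions satisfy (3.1), and the policy is fully specified.

## 4 Conclusions and Extensions

Under (A) and (B), Theorem 2.1 determines the optimal cost of the two source system of [7] to first order. A common rate makes the cost unbounded in the delay difference, but only logarithmically so. The result is asymptotic. The experiment in [7] has $N_0=10$ and lies outside (B), so we make no numerical claim about it.

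Multilevel policies obey the lower bound, but we have not shown that they attain it, even in order of magnitude. It also remains open to find the optimal cost when $N_0$ is much smaller than $D$, where idle service can absorb echoes, and to treat more than two distinct delays.

## Appendix: Asymptotic Analysis

Constants $c,C>0$ may depend on the fixed parameters, but never on $D,N_0,B$. A quantity is *negligible* if it is $O(\Lambda^{-p})$ for every $p$. An event is *overwhelming* if its complement has probability $O(D^{-p})$ for every $p$.

We use Bernstein's inequality in the following form. If martingale differences satisfy $E[e^{|\xi_i|}\mid\text{past}]\le C$ and the $c_i$ are deterministic, then

$$P\Big(\Big|\sum c_i\xi_i\Big|>h\Big)\le2\exp\Big(-c\min\Big\{\frac{h^2}{\sum c_i^2},\frac h{\max|c_i|}\Big\}\Big). \tag{A.1}$$

In particular, for $h\ge1$, the sum exceeds $h(\sum c_i^2)^{1/2}$ in modulus with probability at most $2e^{-ch}$.

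**Lemma A.1** *Under any admissible policy, (2.2) holds with*

$$E[\xi_n\mid\mathcal F_n]=0,\qquad E[e^{|\xi_n|}\mid\mathcal F_n]\le C,\qquad E|e_n|\le C(1+E|Y_n|)/D .$$

*Moreover, there are a fixed function $f_1$ and martingale differences $\xi_n'$ with bounded conditional variances such that*

$$\xi_n^2=\sigma^2+u_n+u_{n-D}+\xi_n'+f_1(X(n))-f_1(X(n+1)). \tag{A.2}$$

**Proof** Let $e_n$ be the number of unused potential services minus the number of lost arrivals in slot $n$. Let $\xi_n$ be the compensated increment of arrivals minus potential services plus $f(X)$. The equation for $f$ gives (2.2).

Jumps and intensities are bounded, so the number of events in a slot is conditionally dominated by a fixed Poisson variable. This gives the exponential moment. The same number bounds $|e_n|$. If $|q_n-N_0|\le D/2$, then $e_n=0$ unless at least $D/2$ events occur. Markov's inequality now gives the bound on $E|e_n|$.

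Put $\Gamma_f(i)=\sum_j\mathcal Q_{ij}(f(j)-f(i))^2$. The predictable variation has density

$$2\bar\lambda+\mu+u_n+u_{n-D}+\lambda_{u,X}+\Gamma_f(X).$$

The stationary mean of $\Gamma_f$ is $\sigma^2-2\mu$, since $\int(\lambda_{u,X}-\bar\lambda_u)$ differs by a bounded amount from the martingale part of $f(X)$. The density is therefore $\sigma^2+u_n+u_{n-D}$ plus a centered function of $X$. Solving the Poisson equation for that function gives (A.2). $\square$

For a positive convex function $A$ and a standard normal variable $\mathcal N$ with density $\varphi$, define

$$V(t,v,y)=E|y+tA(v)\mathcal N|,\qquad t>0 .$$

**Lemma A.2** *The function $V$ is convex in $(v,y)$ and in $t$, and*

$$\max\{|y|,\sqrt{2/\pi}\,tA(v)\}\le V\le|y|+tA(v).$$

*With $\rho=tA(v)$ and $z=y/\rho$, we have $V_t=2\varphi(z)A$. Wherever $A''$ exists, the Hessian $\nabla^2V$ in $(v,y)$ is the quadratic form*

$$\frac{2\varphi(z)}\rho\Big[(\Delta y-ztA'\Delta v)^2+t^2AA''(\Delta v)^2\Big]. \tag{A.3}$$

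*Thus $V_t=\sqrt{\det\nabla^2V}$ wherever $A''=A^3$. Finally,*

$$A_\varrho(0)=\frac{\Gamma(1/4)^2}{4\sqrt\pi\,\varrho},\qquad\text{so that}\qquad\sqrt{\frac2\pi}\,\frac{A_r(0)}{2\pi}=\frac{c_*}r. \tag{A.4}$$

**Proof** As a function of $(\rho,y)$, the expectation is convex and even in $y$, with $V_\rho=2\varphi(z)>0$ and $V_y=2\Phi(z)-1$. Convexity, the bounds and (A.3) follow. For (A.4), use $2A_\varrho'^2=A_\varrho^4-A_\varrho(0)^4$ to get

$$\varrho A_\varrho(0)=\sqrt2\int_1^\infty\frac{dx}{\sqrt{x^4-1}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi}.\qquad\square$$

### The upper bound

Lemmas A.3–A.7 concern one run with both ends of the buffer removed, conditionally on the observations at its start. Thus $e_n=0$. The $\hat\xi_n$ are martingale differences for $(\mathcal O_n)$ with bounded conditional exponential moments. Their sum over any interval differs from that of the $\xi_n$ by $O(1)$. Constants may depend on $\epsilon$ and $M$ unless they are called absolute.

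**Lemma A.3** *For each segment, let $R=\Xi-\sigma\sqrt L\,g$. Conditionally on the observations at its start,*

$$Ee^{hR}\le\exp(Ch^2L^{3/4})\qquad\text{for }|h|\le L^{-1/2}.$$

**Proof** First condition on the full history at the start of the slots forming $\Xi$. Consider the sum of $u_n+u_{n-D}$ over these slots. The first two cells contribute $O(\ell)$, the offset correction contributes $O(LD^{-1/4})$, and cells after an abort contribute nothing. By (3.2), the other cells contribute $O(\Lambda^{10})$ minus a partial sum of the segment's noise. By Doob's inequality the total has mean modulus $O(\sqrt L)$. Hence (A.2) gives

$$E\Big|\sum\xi_n^2-\sigma^2L\Big|\le C\sqrt L .$$

The Skorokhod embedding [9, Theorem A.1] realizes the partial sums of the $\xi_n$ as a Brownian motion $\mathsf B$ at stopping times. The time increments $T_n$ can be chosen so that $T_n-\xi_n^2$ are martingale differences and $ET_n^2\le CE\xi_n^4$. Therefore

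$$E\Big(\mathsf B\big(\textstyle\sum T_n\big)-\mathsf B(\sigma^2L)\Big)^2=E\Big|\sum T_n-\sigma^2L\Big|\le C\sqrt L .$$

Mixing these couplings over the unobserved history couples $\Xi$ with $N(0,\sigma^2L)$, with mean square error $O(\sqrt L)$. The quantile coupling minimizes this error, so $\|R\|_2\le CL^{1/4}$. Since $ER=0$, Cauchy–Schwarz and (A.1) give

$$Ee^{hR}\le1+h^2\|R\|_2\,\big\|Re^{|R|/\sqrt L}\big\|_2\le1+Ch^2L^{3/4}.\qquad\square$$

**Lemma A.4** *On an overwhelming event, the linear layer contributes $o(1)$ to $v_k$ and at most $\Lambda^2$ to $|y_k|$, uniformly over the run. Its contribution to each $y_k(\theta)$ has mean modulus $O(\Lambda^{17/20})$.*

**Proof** If $I$ lies within a segment, then $\int h_Iw_k^G=0$. Thus $\alpha_I(k)$ is a linear combination of the $\hat\xi_n$. Summing a geometric series shows that its coefficients satisfy $\sum c_n^2\le C/\ell$ and $\max|c_n|\le1/\ell$. The same holds for $\alpha(k)$. These variables have mean modulus $O(\ell^{-1/2})$, and by (A.1) they are all at most $\Lambda^{-1/5}$ in modulus on an overwhelming event. Only $O(\Lambda^{1/10})$ of them contribute at any point.

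For longer $I$, the variable $\alpha_I(k)$ is a combination of the residuals $R$, with $\sum c_i^2\le C/L$ and $\max|c_i|\le1/L$. Lemma A.3 gives $E\exp(L^{1/8}|\alpha_I(k)|)\le C$. These variables are negligible, both in mean and on an overwhelming event, and $O(\Lambda)$ of them contribute at any point.

Each coefficient enters the plan with a factor of modulus at most $\ell$. The claims follow because $\Lambda^{1/10}\sqrt\ell=O(\Lambda^{17/20})$. $\square$

**Lemma A.5** *We have $\tau=\pi^{-1}\log M+O(1)$. If $x\in\mathcal H$ has second moment matrix $\sigma^2G/(2\omega)$ and $y=\omega\,\mathcal I(1+sS)G^{-1}x$, then*

$$E\int_0^1x^2=\frac\delta\omega,\qquad E\int_0^1(y-s\omega x)^2\le\omega(\delta+C_0\sigma^2s^2).$$

*The constant $C_0$ and the $O(1)$ are absolute.*

**Proof** Integration on the mean zero subspace of $L^2[0,1]$ has singular values $1/(\pi p)$, $p\ge1$. Restriction to $\mathcal H$ cannot increase them, so $\tau\le(1+\log M)/\pi$.

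The discrete Fourier basis diagonalizes $\mathcal I_0$, with eigenvalues $-i\cot(\pi p/M)/(2M)$ for $1\le p<M$. Its trace norm $\tau_0$ is therefore $\pi^{-1}\log M+O(1)$. Also $\|\mathcal I_0G^{-1}\|\le1$, because $|\mathcal I_0x|\le|\mathcal Ix|=|Gx|$. Hence $\tau_0\le\tau\le\tau_0+O(1)$.

Put $\tau_1=\operatorname{tr}(\mathcal I_0S)=\|G^{-1/4}\mathcal I_0G^{-1/4}\|_{HS}^2$. Hölder's inequality for Schatten norms gives $\tau_0^2\le\tau\tau_1$. Thus $\tau-\tau_1\le2(\tau-\tau_0)\le C_0$.

The first identity of the lemma is immediate. Since $\operatorname{tr}\mathcal I_0=\operatorname{tr}(GS)=0$,

$$E\int xy=\frac{\sigma^2s\tau_1}2,\qquad E\int y^2=\frac{\sigma^2\omega}2\Big(\tau+s^2\|G^{1/2}\mathcal I_0G^{-1}\|_{HS}^2\Big)\le\omega\delta(1+s^2).$$

Expanding the square finishes the proof. $\square$

The function $A$ of Section 3 satisfies

$$0\le AA''\le a^4,\qquad|A'|\le a^2,\qquad|(1/a)'|\le1\quad\text{almost everywhere}. \tag{A.5}$$

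Also $c\Lambda\le\omega\le C\Lambda^3$. Let $\Omega_j$ be the event that the following hold throughout the run, for every block $I$ of every level $i\le j$:

- $\|x_I(k)\|_\infty\le\Lambda^{1/8}\omega_I(k)^{-1/2}$;
- for every $h$, each sum of $h$ consecutive vectors $\zeta_I(k)$ has norm at most $\Lambda(h/D_i)^{1/2}$.

This event depends only on the Gaussian noise of levels at most $j$. On it, for $i\le j$,

$$|v^i-v^{i-1}|\le C\Lambda^{-3/8}/a(v^{i-1}),\qquad\|b_I\|_\infty\le\Lambda^5. \tag{A.6}$$

**Lemma A.6** *The event $\Omega_m$ is overwhelming. On it, $|v^m|\le(1-\epsilon)r+o(1)$ and $|y^m|\le C\Lambda^6$.*

*Further, condition on the entire Gaussian noise of levels $1,\dots,j-1$, with an outcome in $\Omega_{j-1}$. Then, uniformly over blocks $I$ of level $j$ and generations $k\ge D$, the probability that $\kappa\ne1$ is negligible, and*

$$E[x_I(k)x_I(k)^T]=\frac{\sigma^2}{2\omega_I(k)}\big(G+o(1)\big).$$

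**Proof** Under this conditioning, $\omega_k=\omega_I(k)$ and $s_k$ are deterministic. We first show that

$$\omega_{k'}/\omega_k=1+o(1)\qquad\text{when }|k-k'|\le D_j. \tag{A.7}$$

Let $j'=\max(0,j-1-\lceil\log^2\Lambda\rceil)$. Over this time interval, a state of level $i\le j'$ changes by at most $\Lambda^5D_j/D_i+C\Lambda(D_j/D_i)^{1/2}$. The change in $v^{j'}$ is thus negligible, and so is the relative change in $a(v^{j'})$. At either time, (A.5) and (A.6) give

$$a(v^{j-1})/a(v^{j'})=1+O(\Lambda^{-3/8}\log^2\Lambda).$$

This proves (A.7).

Put $\tilde x_k=G^{-1/2}x_I(k)$ and $\gamma_k=\omega_k/D_j$, which is negligible. Then

$$\tilde x_{k+1}=P_k\tilde x_k+G^{-1/2}\zeta_I(k),\qquad P_k=1-\gamma_k\big(\kappa G^{-1}+s_kG^{-1/2}SG^{-1/2}\big).$$

Antisymmetry of $S$ gives $\|P_k\|^2\le1-c\gamma_k\kappa$. Considering the two values of $\kappa$ separately, we also get

$$|P_k\tilde x_k|^2\le(1-c\gamma_k\Lambda^3)|\tilde x_k|^2+c\gamma_k\Lambda^3\cdot\Lambda^{1/5}/\omega_k. \tag{A.8}$$

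For $p\ge2$ and a symmetric vector $\zeta$ independent of $x$, the smoothness inequality for $L^p$ [5] gives

$$\|x+\zeta\|_p^2\le\|x\|_p^2+(p-1)\|\zeta\|_p^2.$$

It applies to Euclidean vectors because Euclidean space embeds isometrically in $L^p$. Hence

$$\|\tilde x_{k+1}\|_p^2\le\|P_k\tilde x_k\|_p^2+Cp^2\gamma_k/\omega_k .$$

Iterate this inequality. Terms older than $D_j$ generations are damped by $e^{-c\Lambda}$, and (A.7) applies to the others. Using first $\|P_k\|^2\le1-c\gamma_k$, and then (A.8) with $p=\Lambda^{3/2}$, we obtain for all $k$

$$\|\tilde x_k\|_p^2\le Cp^2/\omega_k,\qquad\|\tilde x_k\|_{\Lambda^{3/2}}^2\le C\Lambda^{1/5}/\omega_k. \tag{A.9}$$

By the second bound and Markov's inequality, each state constraint in $\Omega_j$ fails with probability at most $\exp(-\Lambda^{3/2})$. The noise constraints have Gaussian tails. There are polynomially many constraints in $D$, so a union bound over them and over $j$ shows that $\Omega_m$ is overwhelming.

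By the first bound in (A.9), both $P(\kappa\ne1)$ and $E[|\tilde x_k|^2;\kappa\ne1]$ are negligible. Let $\bar P_k$ be $P_k$ with $\kappa=1$. Then $\Sigma_k=E\tilde x_k\tilde x_k^T$ satisfies

$$\Sigma_{k+1}=\bar P_k\Sigma_k\bar P_k^T+\sigma^2\gamma_kG^{-1}/\omega_k+o(\gamma_k/\omega_k).$$

Fix $k_*\ge D$. By (A.7) and antisymmetry, the scalar matrix $\sigma^2/(2\omega_{k_*})$ satisfies the same relation for $k_*-D_j\le k<k_*$. Subtracting and iterating gives the second moment formula.

Finally, let $v_*\in(0,(1-\epsilon)r)$ satisfy $A(v_*)=\Lambda$. By (A.5), $1/a(v)\le1/\Lambda+(v_*-|v|)^+$. By (A.6), each level therefore increases $(|v^i|-v_*)^+$ by at most $C\Lambda^{-11/8}$. Since $m=O(\Lambda)$, the bound on $v^m$ follows. The bound on $y^m$ follows from (A.6). $\square$

**Lemma A.7** *If $M$ is large enough depending on $\epsilon$, then for all large $D$ and every generation $k\ge D$ of the run,*

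$$E\Big[\int_0^1|y^m|;\ \Omega_m\Big]\le(\sqrt{2/\pi}+\epsilon)\,t_0A(0)+o(1).$$

**Proof** Evaluate all functions at generation $k$ and at an independent uniform point $\theta$. Let $\Omega_j'$ be the part of $\Omega_j$ on which $\kappa=1$ in all blocks of levels at most $j$ containing $\theta$. Put $\tilde V=V+\epsilon tA$. We claim that

$$E[\tilde V(t_j,v^j,y^j);\Omega_j']\le E[\tilde V(t_{j-1},v^{j-1},y^{j-1});\Omega_{j-1}']. \tag{A.10}$$

Condition on the Gaussian noise of levels $1,\dots,j-1$ and on the level $j$ block $I$ containing $\theta$, with an outcome in $\Omega_{j-1}'$. Let $A,a,\omega,z,s^\circ$ have the values used in (3.3), and let $\rho=t_jA$. Write $(\Delta v,\Delta y)$ for the contribution of $I$. Expand $\tilde V(t_j,\cdot)$ about $(v^{j-1},y^{j-1})$.

Reversing the sign of all level $j$ noise preserves $\Omega_j'$ and reverses $(\Delta v,\Delta y)$. The linear term therefore has zero expectation on $\Omega_j'$.

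On $\Omega_i'$, the block of level $i$ containing $\theta$ has $\|b\|_\infty\le C\Lambda^{5/8}a(v^{i-1})$. Consecutive values of $a(v^i)$ have ratio $1+o(1)$. The oscillation of $y^{j-1}$ on $I$ is thus at most

$$C\Lambda^{5/8}\sum_{i<j}M^{i-j}a(v^{i-1})=o(\rho).$$

On $\Omega_j'$ we also have $\Delta y=o(\rho)$ and $\Delta v=o(1/a)$. By (A.5), along the Taylor segment $A$ and $a$ change by factors $1+o(1)$, and $A'/a^2$ changes by $o(1)$. The argument of $\varphi$ in (A.3) is $(1+o(1))z+o(1)$. Under such changes $\varphi(z)$, $z\varphi(z)$ and $z^2\varphi(z)$ change by $o(1)$, uniformly in $z$. The Taylor remainder is therefore at most

$$\frac1\rho\Big\{\varphi(z)\big[(\Delta y-s^\circ\omega\Delta v)^2+\omega^2\Delta v^2\big]+\frac\epsilon2\omega^2\Delta v^2+o(1)\big(\Delta y^2+\omega^2\Delta v^2\big)\Big\}.$$

Substitute the formula for $\Delta y$ with $\kappa=1$. The expression is nonnegative, so we may drop the indicator of $\Omega_j'$. By Lemmas A.5 and A.6, and since $\omega/\rho\le A$, its expectation is at most

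$$A\{2\varphi(z)\delta+\epsilon\delta/2+C_1\sigma^2+o(1)\},$$

with $C_1$ absolute. Indeed, if $s=s^\circ$, the extra term is $C_0\sigma^2s^2\varphi(z)$ and $|s|\le|z|$. If $s\ne s^\circ$, then $|z|>M$. The extra term is then at most an absolute multiple of $\sigma^2(1+\tau)(1+z^2)\varphi(z)$, which is bounded by an absolute multiple of $\sigma^2$.

On the other hand, by convexity in $t$,

$$\tilde V(t_{j-1},v^{j-1},y^{j-1})-\tilde V(t_j,v^{j-1},y^{j-1})\ge\delta A\,(2\varphi(z)+\epsilon-o(1)).$$

Choose $M$ so that $\epsilon\delta/2>C_1\sigma^2$. Since $\tilde V\ge0$, (A.10) follows.

Iterating (A.10) gives $E[|y^m|;\Omega_m']\le\tilde V(t_0,0,0)$. By Lemma A.6, $\Omega_m\setminus\Omega_m'$ has negligible probability, and $|y^m|\le C\Lambda^6$ on it. $\square$

**Theorem A.1** *Part (ii) of Theorem 2.1 holds.*

**Proof** In a recentering round, the free input differs from its prescribed drift by at most $D^{2/3}$ on an overwhelming event. The drift has constant sign and points toward $N_0$ from the initial position. Reflection at the end that it points away from adds at most $2D^{2/3}$, and the other end is not reached. So a round takes a distance $h$ from the target to at most $(h-2rD)^++4D^{2/3}$. Hence $|Y^\circ|\le D^{3/4}$ on an overwhelming event, whatever the initial state.

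Consider the following run without boundaries. By Lemmas A.4 and A.6, on an overwhelming event it is never aborted. By (3.2), $\hat Y$ then equals the signed plan, plus the remaining offset, plus a combination of the noise in the current cell and the preceding two. This last term has mean modulus $O(\sqrt\ell)$. On an overwhelming event the queue stays within $2D^{3/4}$ of $N_0$ at all real times. The runs with and without boundaries then coincide.

Recentering costs $O(B^2)$ in total, while a run has at least $D^{2\nu+1}$ slots. Thus recentering, the first $D$ generations and the exceptional events together add $o(1)$ to the average cost. Cell lengths are $\ell+O(1)$, and on $\Omega_m$ the oscillation of $y^m$ over a cell is negligible. Lemmas A.4 and A.7 therefore give

$$J\le(\sqrt{2/\pi}+\epsilon)\Big(\epsilon+\frac{\sigma^2\tau}{2\log M}\Big)A_{(1-\epsilon)r}(0)\,\Lambda+o(\Lambda).$$

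Take $\epsilon$ small and then $M$ large, and use Lemma A.5 and (A.4). $\square$

### The lower bound

The notation of Section 3, other than $\Lambda$ and $A_\varrho$, is no longer needed, and we reuse some letters. Consider any admissible policy and the field $F=(v,y)$ of (2.3), on sites $x=(k,\theta)$ with $k\ge1$. Put

$$M=\lceil\exp(\Lambda^{1/4})\rceil,\qquad W=\exp(\Lambda^{1/8}),\qquad\delta=\frac{\sigma^2\log M}{2\pi}.$$

Let $Q$ be a square of sites whose side $\ell$ is a power of $M$, with $M^2\le\ell\le D$. Write $\langle\cdot\rangle_Q$ for the average over $Q$. Divide $Q$ into $M^2$ equal subsquares, and let $\bar F(x)$ be the average of $F$ over the subsquare containing $x$. Call $Q$ *regular* if $E\langle|y|\rangle_Q\le\Lambda^2$. For a positive definite matrix $H$, write $\|x\|_H^2=x^THx$.

**Lemma A.8** *Fix a positive definite $2\times2$ matrix $H_0$, and let*

$$H=\operatorname{diag}(\Lambda^{1/2},\Lambda^{-1/2})\,H_0\operatorname{diag}(\Lambda^{1/2},\Lambda^{-1/2}).$$

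*For each regular $Q$ there is a random field $Z:Q\to\mathbb R^2$ such that, with probability $1-o(1)$,*

$$|\langle v\rangle_Q|\le r+o(1),\qquad\max_Q\|Z\|_{H^{-1}}\le C\Lambda^{3/8},$$

$$\Big\langle Z\cdot(\bar F-\langle F\rangle_Q)-\tfrac12\|Z\|_{H^{-1}}^2\Big\rangle_Q\ge(1-o(1))\,\delta\sqrt{\det H}.$$

*The estimates are uniform over policies and regular squares.*

**Proof** Put $R_1=W\ell/M$, $R_2=\ell/W$ and $R=\lceil\Lambda R_2\rceil$. Remove a border of width $R$ from $Q$ to obtain $Q^\circ$. Both $R/\ell$ and $1/R$ are negligible.

*Step 1: row sums.* Let $U_k$ be the sum of $u_n+u_{n-D}$ over row $k$ of $Q^\circ$. Shifting that row to the right by fewer than $R$ sites changes the sum by $O(R)$. Average over these shifts, and use (2.2) and Lemma A.1. This gives

$$\ell^{-2}\sum_kE|U_k|\le C\Big(\frac R\ell+\frac{\Lambda^2}R+\frac1{\sqrt\ell}+\frac{\Lambda^2}D\Big)=o(1).$$

By (A.2),

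$$\ell^{-2}\sum_{x\in Q^\circ}\xi(x)^2\to\sigma^2\quad\text{in probability}. \tag{A.11}$$

Let $\bar v_k$ be the average of $v(k,\cdot)$ over the columns of $Q^\circ$. Either $u_n\le r$ for all $n$, or $u_n\ge-r$ for all $n$. So one of $\bar v_k,\bar v_{k-1}$ is at most $r$, and the other is at least $-r$. Hence

$$|\bar v_k|\le r+|\bar v_k-\bar v_{k-1}|=r+|U_k|/(\ell-2R).$$

Since $v$ is bounded, the first assertion follows.

*Step 2: a causal kernel.* Put $|x|_*=\|x\|_H/(\det H)^{1/4}$. Choose a $C^2$ function $\chi$ that vanishes on $(-\infty,0]$ and is constant beyond $\log(R_2/R_1)$. Require $0\le\chi'\le1$, $|\chi''|\le C$, and $\chi'=1$ on $[1,\log(R_2/R_1)-1]$. Define $g(x)=\chi(\log(R_2/|x|_*))$, extended continuously to $0$, and

$$K(k,\theta)=1_{\{k\ge0\}}\big(g(k,\theta)-g(k+1,\theta),\ g(k,\theta-1)-g(k,\theta)\big).$$

Then $g(0)=(1+o(1))\log M$, and $g$ is supported in $|x|\le R/2$. Also $|\nabla^ig(x)|\le\Lambda^C(R_1+|x|)^{-i}$ for $i=1,2$.

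Compare the following sum with the integral of $\|\nabla g\|_{H^{-1}}^2$ over a half-plane. The error is at most $\Lambda^C/R_1$, and polar coordinates for $|\cdot|_*$ give

$$\sum_x\|K(x)\|_{H^{-1}}^2=(1+o(1))\frac{\pi\log M}{\sqrt{\det H}}. \tag{A.12}$$

The same derivative bounds, with the strip along $k=0$ treated separately, give

$$\sum_x|K(x)|\le\Lambda^CR,\qquad\sum_x|K(x+h)-K(x)|^2\le\Lambda^C/W\quad(|h|_\infty\le\ell/M). \tag{A.13}$$

Define

$$Z^\circ(x)=\frac{\sqrt{\det H}}\pi\sum_{x'\in Q^\circ}K(x-x')\xi(x'),$$

which is supported in $Q$. Let $Z$ be its average on each subsquare. By (A.1), (A.12) and a union bound over the $M^2$ subsquares, $\max\|Z\|_{H^{-1}}\le C(\log M)^{3/2}$ with probability $1-o(1)$. This is the second assertion.

By (A.1) and (A.13), both $\max_Q|Z-Z^\circ|$ and $|\langle Z^\circ\rangle_Q|$ are negligible on an overwhelming event. Regularity gives $\langle|F|\rangle_Q\le\Lambda^3$ with probability $1-o(1)$. Thus, in probability,

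$$\langle Z\cdot(\bar F-\langle F\rangle_Q)\rangle_Q=\langle Z^\circ\cdot F\rangle_Q+o(1). \tag{A.14}$$

*Step 3: pairing and energy.* For $x'=(k',\theta')\in Q^\circ$, summation by parts in (2.3) gives

$$\sum_xK(x-x')\cdot F(x)=\sum_{x:\,k\ge k'}g(x-x')(\xi+e)(x)+\sum_\theta g(0,\theta-\theta')\,v(k'-1,\theta).$$

Multiply by $\xi(x')$, sum over $x'$, and divide by $\ell^2$. The diagonal term is $g(0)\ell^{-2}\sum_{Q^\circ}\xi^2$. The three other terms tend to zero in probability:

- An off-diagonal form $\sum_{i<j}c_{ij}\xi_i\xi_j$ with deterministic coefficients has second moment at most $C\sum c_{ij}^2$, by two applications of martingale orthogonality. Here the coefficients are $O(\Lambda)$ and vanish for sites more than $2R$ apart. The normalized term has $L^2$ norm $O(\Lambda R/\ell)$.
- The sum involving $v$ is $O(\Lambda R)$. By causality it is known before $\xi(x')$ is generated. Its contribution is a martingale transform, again with normalized $L^2$ norm $O(\Lambda R/\ell)$.
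- By (A.1), the coefficients of all the $e(x)$ are $O(\Lambda^3R)$ on an overwhelming event, while $E\langle|e|\rangle_Q\le C\Lambda^2/D$.

Together with (A.11), this gives $\langle Z^\circ\cdot F\rangle_Q=(2+o(1))\delta\sqrt{\det H}$ in probability.

Expand $\langle\|Z^\circ\|_{H^{-1}}^2\rangle_Q$ in the same way. By Cauchy–Schwarz and (A.12), its off-diagonal coefficients are $O(\log M)$, and they vanish for sites more than $2R$ apart. Thus (A.11) and (A.12) show that it too equals $(2+o(1))\delta\sqrt{\det H}$ in probability. Averaging on subsquares can only reduce this energy. With (A.14), the third assertion follows. $\square$

**Theorem A.2** *Part (i) of Theorem 2.1 holds.*

**Proof** We may assume $J\le c_*\sigma^2\Lambda/r$. Let $m$ be the largest integer with $M^{m+2}\le D$, so that $m\delta=(1+o(1))\sigma^2\Lambda/(2\pi)$. Tile a long initial range of generations by squares of side $M^{m+1}$, omitting at most a fraction $1/M$ of the columns. Take the range long enough that the average of $E|y|$ over the tiled sites is at most $(1+o(1))(J+C)$.

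Choose a tiled site uniformly and independently. For $0\le j\le m$, let $F_j=(v_j,y_j)$ be the average of $F$ over the square of side $M^{m+1-j}$ containing it, in the nested subdivision. For each $j<m$, this square is regular with probability $1-O(1/\Lambda)$, by Markov's inequality.

Fix $\epsilon>0$. Let $A$ be a positive, even, convex $C^2$ function on $\mathbb R$ that equals $A_{r+3\epsilon}$ on $[-r-2\epsilon,r+2\epsilon]$. Let $\bar A$ be its maximum on $|v|\le\lambda_{\max}-\lambda_{\min}$, which covers all values of the field $v$. Set

$$t_j=\epsilon\Lambda/\bar A+(m-j)\delta .$$

The ratios $t_j/\Lambda$ lie in a fixed compact interval $\mathcal T\subset(0,\infty)$. Choose $y_*$ so that $V_t\le\epsilon$ whenever $t\in\mathcal T$, $|v|\le r+\epsilon$ and $|y|>y_*$.

By Lemma A.2 and compactness, there are $\eta_0>0$ and finitely many positive definite matrices with the following property. For each $(t,v,y)$ with $t\in\mathcal T$, $|v|\le r+\epsilon$ and $|y|\le y_*$, one of them, $H_0$, satisfies

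$$\sqrt{\det H_0}\ge V_t(t,v,y)-\epsilon,$$

and $\nabla^2V(t,\cdot)\ge H_0$ on the $H_0$-ball of radius $\eta_0$ about $(v,y)$.

We have $V(t,v,y)=\Lambda V(t/\Lambda,v,y/\Lambda)$, and $V_t$ is unchanged by this scaling. Suppose that $(t/\Lambda,v,y/\Lambda)$ lies in the compact set above, and let $H$ correspond to its $H_0$ as in Lemma A.8. With $F=(v,y)$, put

$$\mathcal B(\Delta)=V(t,F+\Delta)-V(t,F)-\nabla V(t,F)\cdot\Delta .$$

For $\|\Delta\|_H\le\eta_0\sqrt\Lambda$, we have $\mathcal B(\Delta)\ge\frac12\|\Delta\|_H^2$. For larger $\Delta$, convexity gives $\mathcal B(\Delta)\ge\frac12\eta_0\sqrt\Lambda\,\|\Delta\|_H$. Hence, for every $\Delta$,

$$\mathcal B(\Delta)\ge Z\cdot\Delta-\tfrac12\|Z\|_{H^{-1}}^2\qquad\text{whenever }\|Z\|_{H^{-1}}\le\tfrac12\eta_0\sqrt\Lambda .$$

Apply this with $t=t_{j+1}$, $F=F_j$ and $\Delta=F_{j+1}-F_j$. Lemma A.8 holds simultaneously for the finitely many matrices, so $H$ may be selected after $F_j$ is known. The linear term averages to zero on each square. When $|y_j|>y_*\Lambda$, and on the exceptional events of probability $o(1)$, use $\mathcal B\ge0$. Since $V_t\le\bar A$, we obtain

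$$EV(t_{j+1},F_{j+1})\ge EV(t_{j+1},F_j)+\delta\big(EV_t(t_{j+1},F_j)-\epsilon-o(1)\big).$$

Also $V_{tt}=2z^2\varphi(z)A/t=O(1/\Lambda)$ and $\delta=o(\Lambda)$. For large $D$, therefore,

$$EV(t_{j+1},F_{j+1})\ge EV(t_j,F_j)-2\epsilon\delta .$$

Sum over $j<m$ and use the bounds on $V$ in Lemma A.2:

$$E|y_m|+\epsilon\Lambda\ge\big(\sqrt{2/\pi}\,A_{r+3\epsilon}(0)-2\epsilon\big)\,m\delta .$$

By Jensen's inequality, $E|y_m|\le(1+o(1))(J+C)$. Divide by $\Lambda$, let $D\to\infty$ and then $\epsilon\to0$, and use (A.4). All the estimates are uniform over policies. $\square$

**Proof of Theorem 2.1** Combine Theorems A.1 and A.2. $\square$
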